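# The Data-driven Multi-item Newsvendor Problem: The Minimax Regret of Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the newsvendor problem with $k$ items and a shared budget, when demand is known only through i.i.d. samples. De Raaij and Unneberg [8] proved that polynomially many samples suffice to find an almost optimal supply. We determine the minimax regret up to universal constants, for every choice of item costs, demand ranges, budget and sample size. A near-linear-time modification of sample average approximation (SAA) attains it under arbitrary correlations, and the matching lower bound uses independent demands. For SAA itself, we replace the bound of [8], which is cubic in $k$, by a tight bound that is at most logarithmic in $k$.

## 1 Introduction

A seller divides a budget $Q>0$ among $k$ items before seeing the demand $d\sim\mathcal D$. Each missing unit of item $i$ costs $b_i>0$ and each unsold unit costs $h_i>0$. A supply $q$ therefore has expected cost

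$$c(q)=\mathbb E\sum_{i=1}^k\big[b_i(d_i-q_i)^++h_i(q_i-d_i)^+\big].\tag{1}$$

The seller knows that $d_i\in[0,D_i]$ and has $m$ independent samples from $\mathcal D$. The coordinates of $d$ may depend on each other in any way.

Replacing $d_i$ by $\min\{d_i,Q\}$ changes the loss by a term that does not involve $q$. We thus assume $0<D_i\le Q$, and the choice $D_i=Q$ covers unbounded demand. Supplying more than $D_i$ never helps, so we take

$$B=\Big\{q:0\le q_i\le D_i,\ \sum_iq_i\le Q\Big\},\qquad \operatorname{Reg}(q)=c(q)-\min_{q'\in B}c(q').$$

An *instance* is the list $(Q,(b_i,h_i,D_i)_{i\le k})$ of quantities known to the seller. We ask for the smallest regret that can be guaranteed on a given instance, over all $\mathcal D$.

A bound in terms of the largest cost cannot answer this question. A very profitable item that is cheap to hold needs almost no data while the budget is slack. The same item can dominate the regret once it has a close competitor for the budget.

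### 1.1 Related Literature

The single-item model goes back to Arrow et al. [1], and the Lagrangian treatment of a shared budget to Hadley and Whitin [10]. For one item, Levi et al. [12, 13] bounded the relative error of SAA, and Cheung and Simchi-Levi [7] gave lower bounds. Besbes and Mouchtaki [3] computed exact worst-case relative regrets and showed that SAA can be improved on small samples. Chen and Ma [5] survey this literature.

For several items, Bertsimas et al. [2] study a robust form of SAA, and Gupta and Kallus [9] improve on SAA by shrinkage across uncoupled problems. The closest work is by de Raaij and Unneberg [8]. Their main result (Theorem 9) takes $d_i\le D$ and $L=\max_i\max\{b_i,h_i\}$. It shows that SAA has regret at most $\varepsilon$ with probability $1-\delta$ when

$$m\ge\frac{18L^2(kD+Q)^2}{\varepsilon^2}\Big[k\ln\Big(1+\frac{6LkQ}{\varepsilon}\Big)+\ln\frac2\delta\Big].\tag{2}$$

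General methods already do better than (2). Entropic mirror descent [17] has expected regret $O(LQ\sqrt{\ln(k+1)/m})$, and capping the weights as in [19] reduces the logarithm. Liu and Tong [15] give bounds for SAA without metric entropy. Cheng et al. [6] give tight bounds for whole classes of Lipschitz losses. Carmel and Krauthgamer [4] prove a dimension-free relative-error bound for the $\ell_1$-median, which corresponds to $b_i=h_i$. None of these results identifies the additive regret of a given instance.

Yang and Yuan [20, Proposition 2.1] do identify the minimax regret of each linear problem with Gaussian noise of fixed covariance. It is a Gaussian width, and SAA attains it. Our quantity $A(\lambda)$ below is an analogue of that width. In our problem, however, the noise depends on an unknown shadow price and is far from Gaussian when costs are asymmetric. A second term then appears, and SAA can fail.

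We use several established ideas. These are Assouad's method (see [18]), absorbing estimation error into the excess loss [14], the truncation bound of Lai and Robbins [11] for dependent variables, and medians over blocks of samples.

### 1.2 Results

In Section 2, we define an explicit quantity $\Gamma_m$ and state the main result, Theorem 3. The minimax regret is $\Theta(\Gamma_m)$ for every instance and every $m\ge1$, with universal constants. We know of no earlier characterization of this kind for the multi-item problem.

In Section 3, we prove the lower bound. It uses independent demands, so correlations raise the minimax regret by at most a constant factor.

In Section 4, we give the matching algorithm. It discards some items, puts floors under the estimated marginal profits of others, and fills the budget greedily.

In Section 5, we work out special cases. In particular, with $D\le Q$ and $\bar Q=\min\{Q,kD\}$, we replace (2) by

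$$m\ge\frac{8L^2\bar Q^2}{\varepsilon^2}\ln\frac{ekD}{\bar Q\delta}$$

and show that this order is optimal in these parameters.

## 2 The complexity of an instance

Write $w_i=b_i+h_i$ and $y_i=b_i/m$. For a set $S$ of items write $D_S=\sum_{i\in S}D_i$, and likewise for other vectors. The letter $C$ denotes universal constants that may change from line to line.

We call a pair $(i,t)$ with $0\le t<D_i$ a *unit*, and measure sets of units by their total length $|\cdot|$. The *value* of a unit is $\theta_i(t)=w_i\Pr(d_i>t)-h_i\in[-h_i,b_i]$. It is non-increasing in $t$, and the *profit* of $q$ is

$$c(0)-c(q)=\sum_i\int_0^{q_i}\theta_i(t)\,dt.\tag{3}$$

An optimal supply takes the units whose value exceeds a shadow price $\lambda\ge0$. The first definition measures how much of the budget can be in dispute at that price.

**Definition 1** (Contested capacity). Let $I(\lambda)=\{i:b_i\ge\lambda\}$ and $N(\lambda)=D_{I(\lambda)}$. Set $r(0)=Q$ and
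$$r(\lambda)=\min\{Q,(N(\lambda)-Q)^+\}\quad(\lambda>0).$$
Further, let
$$a_i(\lambda)=\min\{D_i,r(\lambda)\},\qquad G_\lambda(x)=\int_0^\lambda\min\{r(u),x\}\,du.$$

The function $r$ is non-increasing. Hence $G$ is non-decreasing, concave and subadditive in each argument.

**Definition 2** (Complexity). For $\lambda\ge0$ and $\ell\ge1$ let
$$\omega_i(\lambda,\ell)=\min\Big\{b_i,\ h_i+\lambda,\ \sqrt{b_i(h_i+\lambda)\ell/m}\Big\},$$
$$A(\lambda)=\max\Big\{\sum_{i\in I(\lambda)}x_i\,\omega_i\Big(\lambda,\ln\frac{ea_i(\lambda)}{x_i}\Big):0\le x_i\le a_i(\lambda),\ \sum_ix_i\le r(\lambda)\Big\},\tag{4}$$
where terms with $x_i=0$ vanish. For $\lambda>0$ let $\pi_i(\lambda)=\min\{1,e^{1-\lambda/y_i}\}$ if $2h_i\le\lambda\le b_i$, and $\pi_i(\lambda)=0$ otherwise. Put
$$H(\lambda)=\max\Big\{x\ge0:\sum_i\pi_i(\lambda)\min\{D_i,x\}\ge x\Big\},\qquad\Lambda(\lambda)=G_\lambda(H(\lambda)),\tag{5}$$
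and $\Lambda(0)=0$. The *complexity* of the instance is
$$\Gamma_m=\sup_{\lambda\ge0}\max\{A(\lambda),\Lambda(\lambda)\}.$$

The term $A(\lambda)$ is the cost of misranking units whose values are close to $\lambda$. The quantity $H(\lambda)$ is, roughly, the typical size of the items of value $\lambda$ for which the sample shows no demand at all. Such items look exactly like worthless ones. Stocking them displaces cheaper items, and $\Lambda(\lambda)$ is the profit lost in this way.

**Theorem 3.** *There are universal constants $c_0,\delta_0,C>0$ such that the following holds for every instance and every $m\ge1$.*

*(a) For every rule using $m$ samples, possibly randomized, there is a distribution with independent coordinates under which the regret is at least $c_0\Gamma_m$ with probability at least $\delta_0$.*

*(b) Let $\varepsilon\ge\Gamma_m$ and let $\mathcal D$ be arbitrary. With $m$ samples, Algorithm 1 has expected regret at most $C\varepsilon$. With $nm$ samples, where $n\ge1+\ln(1/\delta)$ is odd, its regret is at most $C\varepsilon$ with probability at least $1-\delta$.*

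*In particular, $\inf_{\hat q}\sup_{\mathcal D}\mathbb E\operatorname{Reg}(\hat q)=\Theta(\Gamma_m)$.*

For a statement about sample complexity, let $m^\circ(\varepsilon)=\min\{m\ge1:\Gamma_m\le\varepsilon\}$ and $\delta<\delta_0$. The least positive sample size that guarantees regret $\varepsilon$ with probability $1-\delta$ lies between $m^\circ(\varepsilon/c_0)$ and $O(m^\circ(\varepsilon/C)\ln(1/\delta))$.

Both halves of the proof use the following properties of $H$.

**Lemma 4.** *Fix $\lambda>0$ and write $H=H(\lambda)$ and $\pi_i=\pi_i(\lambda)$.*

*(a) $\sum_{i:D_i\le H}\pi_iD_i\le H$ and $\sum_{i:D_i>H}\pi_i\le1$.*

*(b) If $\pi_i=1$ for all $i\in S$, then $H\ge D_S$.*

*(c) $A(\lambda)\ge\lambda\min\{r(\lambda),H\}$.*

*Proof.* The function $\sigma(x)=\sum_i\pi_i\min\{D_i,x\}$ is concave and non-decreasing. It satisfies $\sigma(0)=0$, $\sigma(H)=H$ and $\sigma(x)<x$ for $x>H$. So its right derivative at $H$ is at most $1$, and (a) follows. Part (b) holds because $\sigma(D_S)\ge D_S$.

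For (c), note that $\sigma(r(\lambda))\ge\min\{r(\lambda),H\}$. Choose $t\le1$ such that the numbers $x_i=t\pi_ia_i(\lambda)$ sum to $\min\{r(\lambda),H\}$. Whenever $x_i>0$ we have $\ln(ea_i(\lambda)/x_i)\ge\lambda/y_i$, so the factor $\omega_i$ in (4) is at least $\lambda$. $\square$

## 3 A lower bound for every instance

We give one construction for each term of $\Gamma_m$. Both draw a product distribution from a prior, and probabilities in this section include that draw. Both use the Paley–Zygmund inequality in the following form. If $Z$ is a sum of independent variables in $[0,M]$ with $\mathbb EZ>0$, then

$$\Pr(Z\ge\tfrac12\mathbb EZ)\ge\frac1{4(1+M/\mathbb EZ)}.\tag{6}$$

**Lemma 5.** *For each $\lambda\ge0$ there is a prior under which every rule has regret at least $10^{-6}A(\lambda)$ with probability at least $1/1288$.*

*Proof.* Drop $\lambda$ from $A,r,N,a_i$, and assume $A>0$. Take a maximizer $x$ of (4). For $x_i>0$ put $\rho_i=x_i/a_i$, $\ell_i=\ln(e/\rho_i)$ and $\omega_i=\omega_i(\lambda,\ell_i)$. Then $A=\sum\rho_ia_i\omega_i$.

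*Choosing test items.* Call $i$ heavy if $a_i\omega_i>4A$. The heavy items have $\sum\rho_i\le1/4$, so the restriction of $4x$ to them is feasible in (4). Passing to $4x$ lowers each $\ell_i$ by $\ln4$ and leaves it at least $1$, so each $\omega_i$ drops by a factor of at most $2$. By maximality, the heavy items contribute at most $A/2$.

If $\lambda>0$, then $N\ge Q+r$. Since all $D_i\le Q$, we can split $I(\lambda)$ into two groups of size at least $r/2$ each. One group carries at least half the contribution of the non-heavy items. For every $\lambda\geq0$ we thus find a set $S$ of non-heavy items with
$$\sum_{i\in S}\rho_ia_i\omega_i\ge A/4,$$
and such that $F:=N-D_S\ge r/2$ if $\lambda>0$.

*The prior.* Let $\nu=\lambda/2$, $\kappa=1/644$, $s_i=\kappa a_i$ and $\gamma_i=\omega_i/8$. Items outside $I(\lambda)$ have no demand. Items in $I(\lambda)\setminus S$ have demand in $\{0,D_i\}$ with constant value $\nu$.

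For $i\in S$, draw independent bits $\xi_i$ with $\Pr(\xi_i=1)=\rho_i/(4+\rho_i)$. The demand is $z_i+s_i$ with probability $(h_i+\nu\pm\gamma_i)/w_i$, and $z_i$ otherwise. The sign is determined by $\xi_i$. Then $\theta_i-\nu$ has absolute value at least $\gamma_i$ everywhere. It changes sign at a point $t_i$, which is $z_i+s_i$ for the sign $+$ and $z_i$ for the sign $-$.

We choose the signs and the numbers $z_i\in[0,D_i-s_i]$ as follows.

- If $\lambda=0$, let $\xi_i=1$ mean $+$, and take $z_i=0$.
- If $\lambda>0$ and $s_S\le N-Q$, let $\xi_i=1$ mean $+$, and take $z_S=(Q-F)^+$.
- Otherwise $s_S\le Q$, because $s_S\le N/2$. Let $\xi_i=1$ mean $-$, and take $z_S+s_S=\min\{Q,D_S\}$.

Let $\mathcal E$ be the event $\sum_Ss_i\xi_i\le r/2$. By Markov's inequality, $\Pr(\mathcal E^c)\le\kappa/2$. On $\mathcal E$ we have $t_S\le Q$, and also $t_S\ge Q-F$ if $\lambda>0$.

The profit of any $q\in B$ is at most
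$$\nu Q+\sum_i\int_0^{D_i}(\theta_i-\nu)^+-\sum_{i\in S}\gamma_i|q_i-t_i|.$$
On $\mathcal E$, the sum of the first two terms is attained. To attain it, supply $t_i$ on $S$ and, if $\lambda>0$, fill the budget from $I(\lambda)\setminus S$. Hence

$$\operatorname{Reg}(q)\ge\sum_{i\in S}\gamma_i|q_i-t_i|\quad\text{on }\mathcal E.\tag{7}$$

*Testing.* Let $P_0,P_1$ be the laws of the $m$ observations of item $i$ given $\xi_i=0,1$. Both success probabilities $p$ satisfy $w_ip\ge\frac38(h_i+\lambda)$ and $w_i(1-p)\ge\frac38b_i$. So one observation has $\chi^2$-divergence at most $4\ell_i/(9m)$, and
$$\mathbb E_{P_1}[P_1/P_0]\le e^{\ell_i/2}\le2/\rho_i.$$
By Markov's inequality, $\rho_iP_1\le4P_0$ on a set of $P_1$-measure at least $1/2$. Summing over outcomes gives
$$\sum\frac{\min\{\rho_iP_1,4P_0\}}{4+\rho_i}\ge\frac{\rho_i}{10}.$$

Let $u_0,u_1$ be the posterior probabilities of $\xi_i$. Mark $i$ with probability $\min\{u_0,u_1\}/u_{\xi_i}$, independently over the items. The marks are independent, and $i$ is marked with probability at least $\rho_i/5$. Given the data and the marks, the marked bits are independent and fair.

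Round the rule's output $\hat q_i$ to the nearer of $z_i$ and $z_i+s_i$. Let $e_i$ indicate that $i$ is marked and the result is not $t_i$. The $e_i$ are independent, with $\mathbb Ee_i\ge\rho_i/10$. So $Z=\sum_Sa_i\omega_ie_i$ has mean at least $A/40$ and terms at most $4A$. By (6), $Z\ge A/80$ with probability at least $\kappa$. By (7), the regret on $\mathcal E$ is at least $\kappa Z/16$. It is therefore at least $\kappa A/1280$ with probability at least $\kappa/2$. $\square$

**Lemma 6.** *If $\lambda>0$ and $N(\lambda)<2Q$, there is a prior under which every rule has regret at least $\Lambda(\lambda)/288$ with probability at least $1/80$.*

*Proof.* Assume $H=H(\lambda)>0$. The items with $\pi_i=\pi_i(\lambda)>0$ can be split into at most three groups of size at most $Q$. One group $S$ satisfies $\sum_S\pi_i\min\{D_i,H\}\ge H/3$.

Let $\nu=\lambda/8$. Every demand $d_i$ will lie in $\{0,D_i\}$. Each $j\notin S$ has constant value $\min\{b_j,\nu\}$. Each $i\in S$ is either *dead*, with no demand, or has constant value $2\nu$. In the second case, its sample shows no demand with probability
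$$u_i=\Big(\frac{b_i-\lambda/4}{b_i+h_i}\Big)^m\ge e^{-m\lambda/b_i}\ge\pi_i/e,$$
where we used $2h_i\le\lambda\le b_i$. Let the items of $S$ be dead independently, with probabilities $u_i/(1+u_i)$.

Let $\xi$ be the set of dead items, and let $U$ be the set of items of $S$ with no observed demand. Items belong to $U$ independently, with probabilities at least $u_i$. Given the data, $\xi$ is a uniformly random subset of $U$.

Integrating over value levels shows that the optimal profit is
$$\nu D_{S\setminus\xi}+\int_0^\nu\min\{Q,N(u)-D_\xi\}\,du,$$
while the profit of $q$ is at most
$$\nu q_{S\setminus\xi}+\int_0^\nu\min\{Q-q_\xi,N(u)-D_\xi\}\,du.$$
Put $f_i=D_i-q_i\ge0$. The last integrand is at most $f_\xi-D_\xi+\min\{Q,N(u)\}$, so

$$\operatorname{Reg}(q)\ge\nu(f_{S\setminus\xi}-f_\xi)+G_\nu(D_\xi).\tag{8}$$

Add (8) for $\xi$ and for $U\setminus\xi$. The terms involving $f$ have a non-negative sum, so the two regrets total at least $G_\nu(D_U)$. Given the data, the regret is therefore at least $G_\nu(D_U)/2$ with probability at least $1/2$.

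Finally, $\sum_{i\in U}\min\{D_i,H\}$ has mean at least $H/9$. By (6), $D_U\ge H/18$ with probability at least $1/40$. Concavity gives $G_{\lambda/8}(H/18)\ge\Lambda(\lambda)/144$. $\square$

*Proof of Theorem 3(a).* Choose $\lambda$ with $\max\{A(\lambda),\Lambda(\lambda)\}\ge\Gamma_m/2$. If $\lambda>0$ and $N(\lambda)\ge2Q$, then $\Lambda(\lambda)=\lambda\min\{Q,H(\lambda)\}\le A(\lambda)$ by Lemma 4(c). So one of Lemmas 5 and 6 applies. Its conclusion holds for some distribution in the support of the prior. $\square$

## 4 Learning algorithm

### 4.1 Derivation

SAA maximizes (3) with empirical values in place of $\theta_i$. This is unsafe for an item whose two costs differ by a factor of about $m$ or more, since an event absent from the sample can then decide whether the item should be stocked. We discard items with little to gain. For items with little to lose, we bound the estimated value from below. The floor depends on how much competing profit it could displace.

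> **Algorithm 1** SAA with floors
>
> **Require:** the instance, an accuracy $\varepsilon>0$, and an odd number $n$ of blocks of $m$ samples. Put $\tau=\varepsilon/Q$.
>
> **Step 1.** Discard every item with $b_i\le\max\{\tau,h_i/m\}$, and set its supply to $0$.
>
> **Step 2.** Call a remaining item *protected* if $h_i\le\max\{\tau,y_i/2\}$, and *regular* otherwise. Give each protected item the floor
> $$\mu_i=\max\Big\{\mu\in[y_i,b_i]:\int_{y_i}^\mu r(u)\,du\le2\varepsilon\Big\}.$$
>
> **Step 3.** Let $\hat\theta_i(t)$ be the median, over the blocks, of the empirical values. Put $\tilde v_i=\max\{\hat\theta_i,\mu_i\}$ for protected items and $\tilde v_i=\hat\theta_i$ for regular items.
>
> **Step 4.** Return any $\hat q\in B$, supported on the remaining items, that maximizes $\sum_i\int_0^{q_i}\tilde v_i$.

Each $\tilde v_i$ is a non-increasing step function, so Step 4 is a greedy fill. The function $r$ has at most $k$ jumps on $(0,\infty)$. With sorting and search trees, the algorithm takes $O(knm\log(2knm))$ arithmetic operations.

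For the rest of this section assume $\Gamma_m\le\varepsilon$. A protected item has $h_i<b_i$. Since $r\le Q$, it also satisfies

$$\mu_i<b_i\quad\Longrightarrow\quad\int_{y_i}^{\mu_i}r=2\varepsilon\ \text{ and }\ \mu_i\ge y_i+2\tau\ge2h_i.\tag{9}$$

Discarded items have $b_i\le\tau+\omega_i(0,1)$, and protected items have $h_i\le\tau+\omega_i(0,1)$. Every $q\in B$ satisfies $\sum q_i\omega_i(0,1)\le A(0)$, so

$$\sum_{i\text{ discarded}}b_iq_i\le2\varepsilon,\qquad\sum_{i\text{ protected}}h_iq_i\le2\varepsilon.\tag{10}$$

### 4.2 The effect of the floors

Write $\bar a_i=a_i(y_i)$. For $\nu>0$, let $P_\nu$ be the set of protected items with $\mu_i\le\nu<b_i$.

**Lemma 7.** *(a) If $y>0$ and $S$ is a set of protected items with $y_i\ge y$, then $G_y(D_S)\le5\varepsilon$. In particular, $\bar a_iy_i\le5\varepsilon$ for each protected item.*

*(b) For every $\nu>0$, $\ \sum_{i\in P_\nu}\bar a_iy_ie^{1-\nu/y_i}\le6\varepsilon$.*

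*Proof.* (a) Let $S'=\{i\in S:h_i>y/2\}$. By (10), $G_y(D_{S'})\le y\min\{Q,D_{S'}\}\le4\varepsilon$. The other items have $\pi_i(y)=1$, so Lemma 4(b) gives $G_y(D_{S\setminus S'})\le\Lambda(y)\le\varepsilon$.

(b) Let $H=H(\nu)$ and $i\in P_\nu$. By (9), $\pi_i(\nu)=e^{1-\nu/y_i}$. If $H\ge r(y_i)$, then $\Lambda(\nu)\ge\int_{y_i}^{\mu_i}r=2\varepsilon$, which is impossible. So $H<r(y_i)$, and hence $y_iH\le\Lambda(\nu)\le\varepsilon$.

Now apply Lemma 4(a). The items with $D_i\le H$ contribute at most $(\varepsilon/H)\sum_{D_i\le H}\pi_i(\nu)D_i\le\varepsilon$. By part (a), the others contribute at most $5\varepsilon\sum_{D_i>H}\pi_i(\nu)\le5\varepsilon$. $\square$

From now on we consider only the units of the remaining items. Define the *floored value* by $v_i=\max\{\theta_i,\mu_i\}$ on protected items and $v_i=\theta_i$ on regular items. Add a dummy item of size $Q$ on which $\theta=v=\tilde v=0$. Padding with dummy units identifies each supply with a set $X$ of measure exactly $Q$. Null sets of units are ignored.

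For a value function $f$, let $R_f(X)=\max_{|X'|=Q}\int_{X'}f-\int_Xf$. A maximizer meets $\{f>u\}$ in measure $\min\{Q,|\{f>u\}|\}$. Integrating over levels gives

$$R_f(X)=\int_{\mathbb R}g_f(u)\,du,\qquad g_f(u)=\min\big\{|X\cap\{f\le u\}|,\ |X^c\cap\{f>u\}|\big\}.\tag{11}$$

The first entry attains the minimum when $|\{f>u\}|\ge Q$, and the second does when $|\{f>u\}|\le Q$.

For the rest of this section, $\lambda=\min\{u\ge0:|\{v>u\}|\le Q\}$ is the shadow price of $v$. It is not random.

**Lemma 8.** *If a supply $q$ of the remaining items corresponds to $X$, then $\operatorname{Reg}(q)\le3R_v(X)+18\varepsilon$.*

*Proof.* By (10), $\operatorname{Reg}(q)\le R_\theta(X)+2\varepsilon$. We compare the integrands in (11).

The levels $u<0$ contribute $\int_Xf^-$, and $\int_X\theta^-\le\int_Xv^-+2\varepsilon$ by (10). For $u\ge\lambda$ we have $g_\theta(u)\le|X^c\cap\{v>u\}|=g_v(u)$.

For $0<u<\lambda$ we have $g_v(u)=|X\cap\{v\le u\}|$. Thus $g_\theta(u)$ is at most each of
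$$Q,\qquad g_v(u)+N(u)-Q,\qquad g_v(u)+|X\cap\{\theta<v\}|.$$
The second bound holds because $|X^c\cap\{v>u\}|=|\{v>u\}|-Q+g_v(u)$. It follows that
$$R_\theta(X)\le R_v(X)+2\varepsilon+G_\lambda(|X\cap\{\theta<v\}|).$$

Let $S$ be the set of protected items with $\mu_i>\lambda/2$. Then $|X\cap\{\theta<v\}|\le D_S+|X\cap\{v\le\lambda/2\}|$. The second summand satisfies
$$\lambda\,|X\cap\{v\le\lambda/2\}|\le2\int_{\lambda/2}^\lambda g_v\le2R_v(X).$$
If $S$ is non-empty, let $y=\min_Sy_i$. The definition of the floors and Lemma 7(a) give
$$G_\lambda(D_S)\le2G_{\lambda/2}(D_S)\le2(G_y(D_S)+2\varepsilon)\le14\varepsilon.$$
Adding these bounds proves the lemma. $\square$

### 4.3 The estimation error

**Lemma 9.** *There is a universal $C_0$ with the following property. For each remaining item $i$ and each $\nu\ge0$, there is a random variable $T=T_i(\nu)\ge1$ with $\Pr(T>\ell)\le e^{-n\ell}$ for all $\ell\ge1$, such that all units of $i$ satisfy*

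$$|\tilde v-v|\le\tfrac14|v-\nu|+C_0\Big(\sqrt{b_i(h_i+\nu)T/m}+w_iT/m\Big).\tag{12}$$

*Proof.* We may assume $\nu\le b_i$, since the claim for $\nu=b_i$ implies it for larger $\nu$. First take one block. By the quantile coupling, there are independent uniform variables $U_1,\dots,U_m$ such that observation $j$ of $d_i$ exceeds $t$ exactly when $U_j<\Pr(d_i>t)$.

Let $\Delta(p)=\#\{j:U_j<p\}-mp$. The empirical value is $\psi\circ\theta_i$, where
$$\psi(z)=z+\frac{w_i}m\,\Delta\Big(\frac{z+h_i}{w_i}\Big)$$
is a non-decreasing map of $[-h_i,b_i]$ to itself.

Let $p_0=(h_i+\nu)/w_i$ and $\ell\ge1$. By Bernstein's inequality, $|\Delta(p_0)|\le C(\sqrt{mp_0(1-p_0)\ell}+\ell)$ except with probability $\frac12e^{-4\ell}$.

For $j\ge1$, let $p_{\pm j}$ be $p_0\pm j/m$ clipped to $[0,1]$. The increment $\Delta(p_{\pm j})-\Delta(p_0)$ is, up to sign, a centered binomial of variance at most $j$. By Bernstein's inequality, its absolute value exceeds $j/4+x$ with probability at most $2e^{-(j/4+x)/9}$. For $x=C\ell$, these probabilities sum to at most $\frac12e^{-4\ell}$.

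Monotonicity of the counts extends these bounds to all $p$, at the cost of an additive constant. So, except with probability $e^{-4\ell}$,

$$|\psi(z)-z|\le\tfrac14|z-\nu|+C_0\Big(\sqrt{b_i(h_i+\nu)\ell/m}+w_i\ell/m\Big)\quad\text{for all }z.\tag{13}$$

For each block take the least $\ell\ge1$ satisfying (13), and let $T$ be the median of these numbers. Then $\Pr(T>\ell)\le2^ne^{-2n\ell}\le e^{-n\ell}$. Let $\psi$ now denote the pointwise median of the $n$ maps. It is non-decreasing, it satisfies (13) with $\ell=T$, and $\hat\theta_i=\psi\circ\theta_i$.

It remains to check that $|\tilde v-v|\le|\psi(v)-v|$. If $v=\theta$, applying a floor can only move the estimate toward $v$. Otherwise $\theta<v=\mu_i$, and $0\le\tilde v-v\le(\psi(\mu_i)-\mu_i)^+$. $\square$

Until the proof of Theorem 3(b), the only probabilistic fact we use is

$$\Pr(T_i(\nu)>\ell)\le e^{-\ell}\qquad(\ell\ge1).\tag{14}$$

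In particular, we use no independence between items. We also record that

$$\sqrt{b_i(h_i+\nu)\ell/m}\le\omega_i(\nu,\ell)+w_i\ell/m\qquad(0\le\nu\le b_i).\tag{15}$$

Indeed, if the left side exceeds $\min\{b_i,h_i+\nu\}$, then it is at most $\max\{b_i,h_i+\nu\}\ell/m$.

**Lemma 10.** *Let the variables $T_i\ge1$ have the tails (14). Let $\zeta_i\in[0,D_i]$ be random, depending on them in any way.*

*(a) If $\zeta$ is supported on $I(\nu)$ and $\sum\zeta_i\le r(\nu)$, then $\mathbb E\sum\zeta_i\omega_i(\nu,T_i)\le2\varepsilon$.*

*(b) If $\zeta$ is supported on regular items and $\sum\zeta_i\le Q$, then $\mathbb E\sum\zeta_iw_iT_i/m\le16\varepsilon$.*

*Proof.* Let $f\ge0$ be non-decreasing, with $f(\ell)/\ell$ non-increasing. Suppose $\zeta_i\le a$ and $x_i=\mathbb E\zeta_i>0$, and put $\ell_i=\ln(ea/x_i)$. Since $f(T_i)\le f(\ell_i)(1+(T_i-\ell_i)^+)$,

$$\mathbb E[\zeta_if(T_i)]\le f(\ell_i)(x_i+ae^{-\ell_i})\le2x_if(\ell_i).\tag{16}$$

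Taking $a=a_i(\nu)$ and $f=\omega_i(\nu,\cdot)$ bounds the sum in (a) by $2A(\nu)$.

For (b), take $a=D_i$. By (16), it suffices to show that $\sum x_iw_i\ell_i/m\le8\varepsilon$. For a regular item put
$$\beta_i=\min\{b_i,h_i\},\qquad\ell_i^*=\max\Big\{1,\frac{m\beta_i}{\max\{b_i,h_i\}}\Big\}.$$
Regularity gives $\beta_i>\tau$ and $m\beta_i\ge\frac12\max\{b_i,h_i\}$. Consequently $w_i\ell/m\le4\omega_i(0,\ell)$ for $\ell\le\ell_i^*$, and $\omega_i(0,\ell)=\beta_i$ for $\ell\ge\ell_i^*$. The items with $\ell_i\le\ell_i^*$ thus contribute at most $4A(0)$.

For the other items put $x_i^*=D_ie^{1-\ell_i^*}$. We have $\sum x_i^*\le Q$, since otherwise scaling $x^*$ down to total $Q$ would give $A(0)>\tau Q=\varepsilon$. As $\ell e^{-\ell}$ decreases on $[1,\infty)$, we have $x_i\ell_i\le x_i^*\ell_i^*$. These items therefore contribute at most $4\sum x_i^*\omega_i(0,\ell_i^*)\le4A(0)$. $\square$

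### 4.4 Correctness of Algorithm 1

Let $\hat X$ be the set chosen by the algorithm, and let $\hat\lambda\ge0$ be the shadow price of $\tilde v$. Fix a supply $X^*$ that is optimal for $v$. Then
$$\{v>\lambda\}\subseteq X^*\subseteq\{v\ge\lambda\},\qquad\{\tilde v>\hat\lambda\}\subseteq\hat X\subseteq\{\tilde v\ge\hat\lambda\}.$$
Let $M=X^*\setminus\hat X$ be the missed units and $E=\hat X\setminus X^*$ the extra units. On $M$ we have $v\ge\lambda$ and $\tilde v\le\hat\lambda$. On $E$ we have $v\le\lambda$ and $\tilde v\ge\hat\lambda$. Since $|M|=|E|$,

$$R:=R_v(\hat X)=\int_Mv-\int_Ev=\int_{M\cup E}|v-\lambda|\le\int_{M\cup E}|\tilde v-v|.\tag{17}$$

We need two facts about the sizes of these sets.

**(i)** If $0\le\nu\le\min\{\lambda,\hat\lambda\}$, then all non-dummy units of $M\cup E$ belong to items of $I(\nu)$, and $|M|=|E|\le r(\nu)$. Indeed, for $\nu>0$ the set $X^*\cup\hat X$ has measure $Q+|E|$ and lies in $I(\nu)$.

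**(ii)** A protected item $i$ meets $M\cup E$ in measure at most $\bar a_i$. It meets only one of the two sets, because supplies are initial segments. If it meets $M$, then $\hat\lambda\ge\mu_i\ge y_i$. So $\hat X$ and the missed units of $i$ are disjoint and lie in $I(y_i)$, which gives the bound. If it meets $E$, argue in the same way with $\lambda$ and $X^*$.

Next we bound the contribution of large relative errors. Let $V$ be the integral of $\max\{|v|,|\tilde v|\}$ over the regular units of $M\cup E$ with
$$|\tilde v-v|\ge\tfrac12\max\{|v|,|\tilde v|\}.$$
For $\nu\ge0$, let $Y(\nu)$ be the integral of $\max\{v,\tilde v\}$ over the protected units of $M\cup E$ with
$$\min\{v,\tilde v\}\le\nu\quad\text{and}\quad\max\{v,\tilde v\}>K\nu.$$

**Lemma 11.** *For a suitable universal $K\ge2$, we have $\mathbb EV\le C\varepsilon$, and $(\mathbb EY(\nu)^2)^{1/2}\le C\varepsilon$ for each fixed $\nu\ge0$.*

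*Proof.* For a unit counted in $V$, apply (12) and (15) with $\nu=0$. This gives
$$\max\{|v|,|\tilde v|\}\le C\big(\omega_i(0,T_i(0))+w_iT_i(0)/m\big).$$
Lemma 10, applied to $M$ and to $E$ separately, bounds $\mathbb EV$.

The floors are positive, so $Y(0)=0$. Let $\nu>0$, and consider a unit counted in $Y(\nu)$. Its item lies in $P_\nu$, so $h_i,y_i\le\nu$ by (9). With $z=\max\{v,\tilde v\}$ and $T_i=T_i(\nu)$, inequality (12) gives
$$z-\nu\le\tfrac14(z+\nu)+C_0\big(\sqrt{2\nu y_iT_i}+2y_iT_i\big).$$
Hence $z\le C_1(\nu+y_iT_i)$ for a universal $C_1\ge1$. Take $K=5C_1$. Then $y_iT_i>4\nu$ and $z\le Ky_iT_i$. By (ii),
$$Y(\nu)\le K\sum_{i\in P_\nu}\bar a_iy_iT_i\mathbf 1\{T_i>4\nu/y_i\}.$$
By (14), $\mathbb E[T_i^2\mathbf 1\{T_i>t\}]\le Ce^{-t/2}$ for $t\ge1$. Minkowski's inequality and Lemma 7(b) now give
$$(\mathbb EY(\nu)^2)^{1/2}\le C\sum_{i\in P_\nu}\bar a_iy_ie^{-\nu/y_i}\le C\varepsilon.\qquad\square$$

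**Lemma 12.** $\mathbb ER\le C\varepsilon$.

*Proof.* A unit of $E$ with $v<0$ is regular and has $\tilde v\ge0$. It is counted in $V$, so $R\le\int_Mv+V$. Put $\nu=\lambda/(2K)$. We distinguish three events.

*Case 1: $\hat\lambda<\nu$.* Every unit of $M$ has $\tilde v<\nu$ and $v\ge2K\nu>0$. It is counted in $V$ or in $Y(\nu)$. Thus $R\le2V+Y(\nu)$, and Lemma 11 applies.

*Case 2: $\nu\le\hat\lambda\le K\lambda$.* Fact (i) holds at $\nu$. Put $T_i=T_i(\lambda)$. By (12) at $\lambda$ and (15), each non-dummy unit of $M\cup E$ satisfies

$$|\tilde v-v|\le\tfrac14|v-\lambda|+C\big(\omega_i(\nu,T_i)+w_iT_i/m\big).\tag{18}$$

A protected unit of $M\cup E$ has $\min\{v,\tilde v\}\le K\lambda$. So it is counted in $Y(K\lambda)$, or it has $|\tilde v-v|\le K^2\lambda$. In the latter situation, we may drop $w_iT_i/m$ from (18) after enlarging $C$, because
$$\min\{K^2\lambda,w_iT_i/m\}\le C\min\{\nu,y_iT_i\}\le C\omega_i(\nu,T_i).$$
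Integrating and using (17), we obtain
$$\tfrac34R\le Y(K\lambda)+C\int_{M\cup E}\omega_i(\nu,T_i)+C\int_{(M\cup E)\cap\text{regular}}w_iT_i/m,$$
where dummy units are omitted. Apply Lemma 10 to the measure of $M$ within each item, multiplied by the indicator of this case, and likewise for $E$. With Lemma 11, this case contributes at most $C\varepsilon$ to $\mathbb ER$.

*Case 3: $\hat\lambda>K\lambda$.* Call this event $\mathcal E$, and put $Z=V+Y(\lambda)$, so that $\mathbb EZ\le C\varepsilon$. On $\mathcal E$, every unit of $E$ is counted in $V$ or in $Y(\lambda)$. Hence

$$\hat\lambda|M|=\hat\lambda|E|\le\int_E\tilde v\le Z.\tag{19}$$

Let $\mathcal U$ be the set of protected units with $v>\lambda$. This is a non-random subset of $X^*$. A unit of $M\setminus\mathcal U$ has $v\le2\hat\lambda$ or is counted in $V$. Therefore
$$R\le2Z+2V+\int_{M\cap\mathcal U}v.$$
If $\int_{\mathcal U}v\le\varepsilon$, we are done. Otherwise choose $t>0$ with
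$$\int_{\mathcal U\cap\{v<t\}}v\le\varepsilon\le\int_{\mathcal U\cap\{v\le t\}}v.$$
The set $\mathcal U_0=\mathcal U\cap\{v\le t\}$ then has measure at least $\varepsilon/t$.

We first show that $\hat\lambda$ is rarely much larger than $t$. Each unit of $\mathcal U_0$ has $\mathbb E\tilde v\le Ct$. If $\mu_i=b_i$, this holds because $\tilde v=v$. Otherwise $h_i,y_i\le\mu_i\le t$ by (9), and (12) at $0$ gives $\tilde v\le CtT_i(0)$.

Each unit of $\mathcal U_0$ lies in $M$ or has $\tilde v\ge\hat\lambda$. So (19) gives $\hat\lambda|\mathcal U_0|\le Z+\int_{\mathcal U_0}\tilde v$ on $\mathcal E$. Taking expectations yields
$$\mathbb E[\hat\lambda\mathbf 1_{\mathcal E}]\le Ct.$$

Put $\nu_j=2^jt/(2K)$, and let $J$ be the least $j\ge0$ with $\nu_j\ge\hat\lambda$. By Markov's inequality, $\Pr(\mathcal E,J=j)\le C2^{-j}$.

Units of $M\cap\mathcal U$ with $v>K\nu_J$ are counted in $Y(\nu_J)$. The other units have $v\le t/2$ if $J=0$, and $v\le2K\hat\lambda$ if $J\ge1$. On $\mathcal E$ we conclude that
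$$\int_{M\cap\mathcal U}v\le Y(\nu_J)+\varepsilon+2KZ.$$
Finally, the Cauchy–Schwarz inequality and Lemma 11 give
$$\mathbb E[Y(\nu_J)\mathbf 1_{\mathcal E}]\le\sum_{j\ge0}(\mathbb EY(\nu_j)^2)^{1/2}\Pr(\mathcal E,J=j)^{1/2}\le C\varepsilon.\qquad\square$$

*Proof of Theorem 3(b).* Lemmas 8 and 12 give $\mathbb E\operatorname{Reg}(\hat q)\le C_2\varepsilon$ for a universal $C_2$. Their proofs apply under any probability measure for which (12) holds almost surely and (14) holds.

Now let $n\ge1+\ln(1/\delta)$. Suppose that $\mathcal F=\{\operatorname{Reg}(\hat q)>C_2\varepsilon\}$ has probability greater than $\delta$. By Lemma 9,
$$\Pr(T_i(\nu)>\ell\mid\mathcal F)\le e^{-n\ell}/\delta\le e^{-\ell}\qquad(\ell\ge1).$$
So (14) holds conditionally on $\mathcal F$, and $\mathbb E[\operatorname{Reg}(\hat q)\mid\mathcal F]\le C_2\varepsilon$. This contradicts the definition of $\mathcal F$. $\square$

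## 5 Special cases

### 5.1 Sample average approximation

We first return to the parameters of (2).

**Theorem 13.** *Let $D_i=D\le Q$ and $b_i,h_i\le L$ for all $i$, and put $\bar Q=\min\{Q,kD\}$. If*
$$m\ge\frac{8L^2\bar Q^2}{\varepsilon^2}\ln\frac{ekD}{\bar Q\delta},$$
*then with probability at least $1-\delta$ every SAA solution has regret at most $\varepsilon$. Conversely, let $b_i=h_i=L$, and let $\delta$ and $\varepsilon/(L\bar Q)$ be below a universal constant. Then every rule needs a constant fraction of this sample size.*

*Proof.* Let $\hat\theta_i$ be the empirical value, $\Delta_i=\sup_t|\hat\theta_i-\theta_i|$ and $Z_i=m\Delta_i^2/(2L^2)$. The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that an empirical distribution function has uniform error above $s$ with probability at most $2e^{-2ms^2}$. Hence $\Pr(Z_i>x)\le2e^{-x}$.

Put $t=\ln(kD/(\bar Q\delta))$. By Markov's inequality, $D\sum(Z_i-t)^+\le2\bar Q$ with probability at least $1-\delta$. Let $q^*$ be optimal, let $\hat q$ be an SAA solution, and put $x_i=|\hat q_i-q_i^*|$. Then $x_i\le D$ and $\sum x_i\le2\bar Q$. By (3), $\operatorname{Reg}(\hat q)\le\sum x_i\Delta_i$. On the event above, the Cauchy–Schwarz inequality gives
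$$\operatorname{Reg}(\hat q)^2\le2\bar Q\cdot\frac{2L^2}m\sum_ix_iZ_i\le\frac{8L^2\bar Q^2(t+1)}m\le\varepsilon^2.$$

For the converse, the choice $x_i=\bar Q/k$ in (4) shows that
$$\Gamma_m\ge L\bar Q\min\Big\{1,\sqrt{\ln(ekD/\bar Q)/m}\Big\}.$$
Theorem 3(a) then gives $m=\Omega(L^2\bar Q^2\varepsilon^{-2}\ln(ekD/\bar Q))$.

Next let $\gamma=2\varepsilon/(L\bar Q)\le1/4$. Let all demands equal $\bar Q/k$ with probability $\frac12\pm\gamma$, and let all be zero otherwise. For each $q$, the regrets under the two signs sum to at least $2L\gamma\bar Q=4\varepsilon$. A successful rule therefore determines the sign with error at most $\delta$. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [18, Chapter 2], and here $\mathrm{KL}\le22m\gamma^2$. Thus $m\ge\ln(1/(4\delta))/(22\gamma^2)$. Together, the two bounds prove the claim. $\square$

On each fixed instance, SAA also becomes optimal once the sample is large.

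**Corollary 14.** *Let*
$$W=\max_{\lambda\in\{0,b_1,\dots,b_k\}}\ \max_x\sum_{i\in I(\lambda)}x_i\sqrt{b_i(h_i+\lambda)\ln\frac{ea_i(\lambda)}{x_i}},$$
*with $x$ constrained as in (4). For all sufficiently large $m$, the minimax expected regret and the worst-case expected regret of SAA are both within universal constant factors of $W/\sqrt m$.*

*Proof.* Once $\sum_ie^{1-2mh_i/b_i}<1$, we have $H=\Lambda=0$ at every price. The functions $I$ and $r$ are constant on each interval $(\lambda',\lambda'']$ between consecutive points of $\{0,b_1,\dots,b_k\}$, and $\omega_i$ is non-decreasing in $\lambda$. So $A$ is maximized on this finite set, and $\Gamma_m\le W/\sqrt m$. At a fixed maximizer of $W$, the square root is the smallest entry of each $\omega_i$ for large $m$. Equality follows.

With $\varepsilon=\Gamma_m$, all items are regular for large $m$. Algorithm 1 with one block is then SAA, and Theorem 3 applies. $\square$

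### 5.2 Identical items

**Corollary 15.** *Let $b_i=b$, $h_i=h$ and $D_i=D$. Put $\bar Q=\min\{Q,kD\}$ and $r=\min\{Q,(kD-Q)^+\}$. For every $m\ge1$, the minimax expected regret is within universal constant factors of*
$$\bar Q\min\Big\{b,\ h,\ \sqrt{\frac{bh}m\ln\frac{ekD}{\bar Q}}\Big\}+r\min\Big\{b,\ \sqrt{\frac{b(b+h)}m\ln\frac{ek\min\{D,r\}}r}\Big\},$$
*where the second term is $0$ if $r=0$.*

*Proof.* We have $r(\lambda)=r$ on $(0,b]$, so $\Lambda\le A$ by Lemma 4(c). Hence $\Gamma_m=\max\{A(0),A(b)\}$. Each summand of (4) is concave and non-decreasing in $x_i$. The maximum is therefore attained by equal coordinates that are as large as possible, which gives the two terms. $\square$

### 5.3 Interpreting the results

Corollary 15 separates the cost of stocking from the cost of ranking. Take $h\ll b$ and $m$ large. With a slack budget, the regret per unit is of order $\sqrt{bh/m}$. When items compete, each contested unit costs at least of order $b/\sqrt m$, however small $h$ is.

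The term $\Lambda$ cannot be dropped. Let $Q=2^k$ and let all $h_i=1/Q$. Take one item with $D_k=Q$ and $b_k=m$, and items $j=1,\dots,k-1$ with $D_j=2^j$ and $b_j=2^{-j}$. Then $\lambda r(\lambda)\le2$, so $A(\lambda)\le r(\lambda)(\lambda+1/Q)\le3$ at every price. On the other hand, $H(1)\ge Q$ and $\Lambda(1)=\int_0^1r=k-1$. The width term alone thus misses a factor of order $k$.

SAA cannot replace Algorithm 1 in Theorem 3. Take $Q=2$, $D_1=D_2=b_1=h_1=1$ and $h_2=m^{-1/2}$. Then $\Gamma_m\le2/\sqrt m$ for every $b_2$. Let $d_2=1$ with probability $1/(2m)$, and $d_2=0$ otherwise. With probability at least $1/2$, SAA sees no demand for item 2 and has regret at least $b_2/(2m)-1$. This is unbounded in $b_2$.

Two questions remain open. We have not determined the best constants in Theorem 3. Also, for a general instance, our sample complexity bounds differ by a factor $\ln(1/\delta)$ as $\delta\to0$. Theorem 13 closes this gap only in the parameters of [8].

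## References

[1] K. J. Arrow, T. Harris, and J. Marschak. Optimal inventory policy. *Econometrica*, 19(3):250–272, 1951.

[2] D. Bertsimas, V. Gupta, and N. Kallus. Robust sample average approximation. arXiv:1408.4445.

[3] O. Besbes and O. Mouchtaki. How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Science*, 2023.

[4] A. Carmel and R. Krauthgamer. Coresets for $k$-means: When does uniform sampling suffice? arXiv:2610.31491, 2026.

[5] Z. Chen and W. Ma. Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505.

[6] H. Cheng, Y. Zheng, M. Molinaro, and A. Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.

[7] W. C. Cheung and D. Simchi-Levi. Sampling-based approximation schemes for capacitated stochastic inventory control models. *Mathematics of Operations Research*, 44(2):668–692, 2019.

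[8] J. de Raaij and U. Unneberg. The data-driven multi-item newsvendor problem: A learning theoretic perspective. Manuscript.

[9] V. Gupta and N. Kallus. Data-pooling in stochastic optimization. arXiv:1906.00255.

[10] G. Hadley and T. M. Whitin. *Analysis of Inventory Systems*. Prentice-Hall, 1963.

[11] T. L. Lai and H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences*, 73(2):286–288, 1976.

[12] R. Levi, G. Perakis, and J. Uichanco. The data-driven newsvendor problem: New bounds and insights. *Operations Research*, 63(6):1294–1306, 2015.

[13] R. Levi, R. O. Roundy, and D. B. Shmoys. Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research*, 32(4):821–839, 2007.

[14] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

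[15] H. Liu and J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664.

[16] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[17] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *Journal of Machine Learning Research*, 9:2287–2320, 2008.

[20] H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
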